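# Optimal Hardness of Maximizing Agreements with Monomials, without Parallel Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing a monomial that classifies as many as possible of a given set of labeled Boolean examples. Feldman proved that it is NP-hard to approximate within $2-\epsilon$ for every constant $\epsilon>0$, which is optimal. His proof and its later extensions rest on the parallel repetition theorem. We give a short proof that starts from the basic PCP theorem for 3SAT. It amplifies the gap by taking Cartesian products of sets, and the soundness of this step follows from double counting. The reduction is deterministic even for subconstant $\epsilon$. It therefore also gives Feldman's factor $2-2^{-c\sqrt{\log n}}$ for agreements and his factor $2^{c\sqrt{\log n}}$ for disagreements, with no assumption about randomized algorithms.

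## 1 Introduction

A monomial is a conjunction of literals. To learn monomials properly in the agnostic model, one must find a monomial that fits an arbitrarily labeled sample almost as well as the best one does. We write Mon-MA for the problem of maximizing the agreement rate and Mon-MD for that of minimizing the disagreement rate. The versions for monotone monomials are MMon-MA and MMon-MD.

One of the two constant functions is right on at least half of any sample, so Mon-MA has a trivial 2-approximation. Ben-David *et al.* [4] and Bshouty and Burroughs [5] proved hardness for factors slightly above 1. Feldman [9] then showed that the trivial factor is the best possible (see also the journal version [10]). We give a simpler proof of his theorem.

**Theorem 1** *For each constant $\epsilon>0$, approximating Mon-MA or MMon-MA within $2-\epsilon$ is NP-hard.*

The same reduction handles subconstant $\epsilon$. Here $n$ is the number of variables.

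**Theorem 2** *For some constant $c>0$, a polynomial-time $(2-2^{-c\sqrt{\log n}})$-approximation for Mon-MA or MMon-MA implies $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$.*

**Corollary 3** *For some constant $c>0$, a polynomial-time $2^{c\sqrt{\log n}}$-approximation for Mon-MD or MMon-MD implies $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log n)})$.*

In [9] these two factors come from a randomized reduction with the same running time $n^{O(\log n)}$, and removing the randomness is left open.

The proof has three steps.

1. We turn a formula into two lists of sets, $\mathcal N$ and $\mathcal P$. If the formula is satisfiable, some set meets all members of $\mathcal N$ and slightly fewer members of $\mathcal P$. If it is far from satisfiable, *every* set meets at least as many members of $\mathcal P$ as of $\mathcal N$.
2. We take Cartesian powers of both lists. The advantage in the first case grows exponentially, and the inequality in the second case is preserved exactly.
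3. A positive example has its zeros on a random union of members of the power of $\mathcal P$. Its negative partner has additional zeros on one random member of the power of $\mathcal N$. In the second case, a monotone monomial that is likely to notice the additional zeros is likely to reject both examples anyway.

### 1.1 Related Work

Feldman's proof uses Feige's multi-prover system [8], and hence Raz's parallel repetition theorem [15]. It composes that system with randomly constructed balanced set partitions, and it decodes prover strategies from a good monomial. Stronger theorems allow the hypothesis to be a CNF of bounded width (Khot and Saket [13]), a halfspace (Feldman *et al.* [11]), or a function of a constant number of halfspaces (Ghoshal and Saket [12]). These also start from Label Cover problems with small soundness and require a decoding argument.

All of these proofs begin with the PCP theorem, and it is the only hardness result we use. We need no parallel repetition, bounded-occurrence formulas, partition systems or list decoding.

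Several of our ingredients have precedents. From [9] we take the view of examples as sets, the use of random zeros to neutralize long monomials, and the observation that negated variables are useless when zeros are rare. Pairing positive with negative examples, so as to handle functions of several hypotheses, appears in [12]. Lemma 5 is the two-point sampling of Chor and Goldreich [6].

Amplifying a gap by composing an instance with itself is also an old idea. Alekhnovich *et al.* [1] use it for minimum monotone satisfying assignment. Nock and Nielsen [14] obtain self-improved gaps for the error of monomials; we have not compared their construction with ours in detail. What we contribute is the choice of the inequality to be preserved (Definition 7) and the reduction built around it.

## 2 Preliminaries and Notation

Logarithms are to base 2. A *list* is a finite family of sets in which repetitions are allowed, and members are always counted with multiplicity. A set *meets* another if they intersect, and *misses* it otherwise. For a list $\mathcal F$ and a set $I$, let
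$$h_{\mathcal F}(I)=\text{the number of members of }\mathcal F\text{ that meet }I.$$

### 2.1 The Problem

An *example* is a pair $(z,b)\in\{0,1\}^n\times\{0,1\}$. It is positive if $b=1$ and negative if $b=0$. For a set $S$ of examples, $\mathtt{AgreeR}(f,S)$ is the fraction of $(z,b)\in S$ with $f(z)=b$. A monomial is *monotone* if none of its variables is negated. Both constants count as monotone monomials.

**Definition 4** *Given $S$, the problem Mon-MA asks for a monomial $t$ maximizing $\mathtt{AgreeR}(t,S)$, and Mon-MD asks for one minimizing $1-\mathtt{AgreeR}(t,S)$. In MMon-MA and MMon-MD, $t$ must be monotone. An $\alpha$-approximation returns a solution whose value is within a factor $\alpha$ of the optimum.*

### 2.2 Agreement with Monomials and Random Unions

We specify a point of the hypercube by its *zero set*, the set of variables on which it is 0. The conjunction of the variables in a set $J$ accepts a point exactly when the zero set misses $J$. Our zero sets are built from random unions of the following kind.

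**Lemma 5** *Let $q$ be prime, let $\mathcal F=(A_i)_{i\in\mathbb Z_q}$ be a list, and let $1\le a\le q$ be an integer. Choose $u,v\in\mathbb Z_q$ uniformly and independently, and put $U=\bigcup_{j=1}^a A_{u+jv}$. For every set $J$, with $\mu=\frac aq\,h_{\mathcal F}(J)$,*
$$\Pr[U\text{ meets }J]\le\mu\qquad\text{and}\qquad \mu\cdot\Pr[U\text{ misses }J]\le 1 .$$

**Proof:** Let $Y$ count the $j$ for which $A_{u+jv}$ meets $J$. The indices $u+jv$ are uniform and pairwise independent, so $\mathbf E[Y]=\mu$ and $\mathrm{Var}[Y]\le\mu$. The bounds follow from $\Pr[Y\ge1]\le\mathbf E[Y]$ and $\mu^2\Pr[Y=0]\le\mathrm{Var}[Y]$. □

## 3 Hardness of Approximating Mon-MA and Mon-MD

### 3.1 The PCP Theorem

A *formula* is a CNF with $m\ge 2$ clauses, each consisting of three literals on distinct variables.

**Theorem 6 (PCP theorem [2, 3]; see also [7])** *There is a constant $\delta\in(0,1)$ for which it is NP-hard, under deterministic polynomial-time many-one reductions, to distinguish satisfiable formulas from formulas in which every assignment satisfies at most $(1-\delta)m$ clauses.*

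We call formulas of the second kind *far*. The value of $\delta$ does not matter, and by decreasing it we may assume that $1/\delta$ is an integer.

### 3.2 Dominating Lists

**Definition 7** *Let $\mathcal N$ and $\mathcal P$ be lists of subsets of $X$. We say that $\mathcal P$ dominates $\mathcal N$, written $\mathcal N\preceq\mathcal P$, if $h_{\mathcal N}(I)\le h_{\mathcal P}(I)$ for all $I\subseteq X$.*

Let $\mathcal F\times\mathcal G$ be the list of all products $A\times B$ with $A\in\mathcal F$ and $B\in\mathcal G$, and let $\mathcal F^r$ be the $r$-fold product of $\mathcal F$ with itself. Two product sets meet exactly when they meet in each coordinate, so
$$h_{\mathcal F^r}(I_1\times\dots\times I_r)=h_{\mathcal F}(I_1)\cdots h_{\mathcal F}(I_r).\tag{1}$$
The next lemma applies to all subsets of $X^r$, whether or not they are products. It takes the place of parallel repetition.

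**Lemma 8** *If $\mathcal N\preceq\mathcal P$, then $\mathcal N^r\preceq\mathcal P^r$ for every $r\ge1$.*

**Proof:** Let $\mathcal G$ be any list of subsets of a set $Y$, and let $J\subseteq X\times Y$. For $B\in\mathcal G$ put $J_B=\{x : (x,y)\in J\text{ for some }y\in B\}$. Then $A\times B$ meets $J$ exactly when $A$ meets $J_B$. Hence
$$h_{\mathcal N\times\mathcal G}(J)=\sum_{B\in\mathcal G}h_{\mathcal N}(J_B)\le\sum_{B\in\mathcal G}h_{\mathcal P}(J_B)=h_{\mathcal P\times\mathcal G}(J).$$
Now change the $r$ factors from $\mathcal N$ to $\mathcal P$ one at a time, taking $\mathcal G$ to be the product of the other factors. □

### 3.3 Creating Dominating Lists

**Lemma 9** *There is a constant $\gamma\in[\frac12,1)$ such that from a formula $\phi$ one can compute, in polynomial time, a set $X$ and lists $\mathcal N,\mathcal P$ of its subsets, with $M=|\mathcal N|\ge2$ and $|\mathcal P|\le 2M$, that have the following properties.*

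1. *If $\phi$ is satisfiable, some $I\subseteq X$ has $h_{\mathcal N}(I)=M$ and $h_{\mathcal P}(I)\le\gamma M$.*
2. *If $\phi$ is far, then $\mathcal N\preceq\mathcal P$.*
3. *Each element of $X$ lies in at most $M/2$ members of each list.*

**Proof:** Let $X$ consist of both literals of every variable of $\phi$. For each clause $C$, put $C$ into $\mathcal N$, regarded as a set of literals. Then, for each of the three variables $x$ of $C$, put the pair $\{x,\bar x\}$ into $\mathcal N$ and the singletons $\{x\}$ and $\{\bar x\}$ into $\mathcal P$. Finally add $s=\lfloor(1-\delta)m\rfloor$ copies of $X$ to $\mathcal P$. Thus $M=4m$ and $|\mathcal P|\le7m$. Set $\gamma=1-\delta/4$.

For property 1, let $I$ be the set of true literals of a satisfying assignment. It meets every member of $\mathcal N$ and $3m+s\le\gamma M$ members of $\mathcal P$.

For property 2, we may assume $I\ne\emptyset$. Suppose that $I$ meets $e$ clauses, meets $p$ of the $3m$ pairs, and contains $d$ of these pairs. Then
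$$h_{\mathcal N}(I)=p+e\qquad\text{and}\qquad h_{\mathcal P}(I)=p+d+s .$$
Set a variable $x$ to true exactly when $x\in I$. A clause that meets $I$ is then satisfied, unless one of its pairs is contained in $I$. At most $s$ clauses are satisfied, so $e\le s+d$, as required.

For property 3, a literal lies in at most $2m$ members of $\mathcal N$ and at most $m+s\le 2m$ members of $\mathcal P$. □

### 3.4 Main Reduction

**Theorem 10** *Given a formula $\phi$ with $m$ clauses and an integer $k\ge2$, one can deterministically construct, in time $m^{O(\log k)}$, a set $S$ of examples over $n\le m^{O(\log k)}$ variables such that:*

1. *If $\phi$ is satisfiable, some monotone monomial $t$ has $\mathtt{AgreeR}(t,S)\ge1-\frac1{2k}$.*
2. *If $\phi$ is far, every monomial $t$ has $\left|\mathtt{AgreeR}(t,S)-\frac12\right|\le\frac1{2k}$.*

**Proof:** Take $X,\mathcal N,\mathcal P$ from Lemma 9. Let $r=O(\log k)$ be the least integer with $\gamma^r\le 1/(3k^2)$, and let $T=M^r=|\mathcal N^r|$. Choose a prime $q$ with $2^rT\le q\le2^{r+1}T$, and pad $\mathcal P^r$ with empty sets to length $q$. The padding does not change $h_{\mathcal P^r}$. Put $a=2^{r+1}k$. Since $T\ge2^r\ge\gamma^{-r}\ge3k^2$, we have
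$$\frac kT\le\frac aq\le\frac{2k}T\le1.\tag{2}$$

Let $U$ be the random union of $a$ members of $\mathcal P^r$ given by Lemma 5. Independently, let $W$ be a uniformly random member of $\mathcal N^r$. Both sets are determined by a uniform *seed* $\omega$ from a set $\Omega$ of size $q^2T$.

The variables of $S$ are the elements of the disjoint union $X^r\cup\Omega$. For every seed $\omega$, the set $S$ contains

- a positive example with zero set $U\cup\{\omega\}$, and
- a negative example with zero set $U\cup W\cup\{\omega\}$.

The variables in $\Omega$ serve only to prevent repeated examples. There are $m^{O(r)}$ variables and examples, and the construction takes time $m^{O(r)}$, including the search for $q$ by trial division.

**Claim 11** *If $\phi$ is satisfiable, some monotone monomial rejects all negative examples and at most a $1/k$ fraction of the positive ones.*

**Proof:** Take $I$ from property 1 and consider the conjunction of the variables in $J=I^r$. By (1), every member of $\mathcal N^r$ meets $J$, so every negative example is rejected. Also by (1), $h_{\mathcal P^r}(J)\le\gamma^rT$. Lemma 5 and (2) give $\Pr[U\text{ meets }J]\le2k\gamma^r\le1/k$. □

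Say that a function *separates* a seed if it takes different values on the two examples of that seed.

**Claim 12** *If $\phi$ is far, every monomial $t$ separates at most a $1/k$ fraction of the seeds.*

**Proof:** Constants separate nothing. Suppose that $t$ is monotone and nonconstant, and let $J$ be the set of its variables that lie in $X^r$. It can separate a seed only if $U$ misses $J$ and $W$ meets $J$. Let $\mu=\frac aq h_{\mathcal P^r}(J)$. By property 2, Lemma 8 and (2),
$$\Pr[W\text{ meets }J]=\frac{h_{\mathcal N^r}(J)}T\le\frac{h_{\mathcal P^r}(J)}T\le\frac\mu k .$$
By independence and Lemma 5, the probability of separation is at most $\frac\mu k\Pr[U\text{ misses }J]\le\frac1k$.

Now suppose that $t$ contains a negated variable $y$. Then $t$ rejects both examples unless $y\in U\cup W\cup\{\omega\}$. If $y\in\Omega$, this event has probability $1/|\Omega|\le1/k$. If $y\in X^r$, then by (1) and property 3 it lies in at most $2^{-r}T$ members of each of $\mathcal N^r$ and $\mathcal P^r$. By Lemma 5 and (2), the event then has probability at most $(2k+1)2^{-r}\le3k\gamma^r\le1/k$. □

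Claim 11 gives part 1 of the theorem. A function is correct on exactly one of the two examples of any seed that it does not separate, so Claim 12 gives part 2. □

### 3.5 Results and Applications

The two cases of Theorem 10 differ in optimal agreement rate and in optimal disagreement rate by factors of at least
$$\frac{1-\frac1{2k}}{\frac12+\frac1{2k}}=2-\frac3{k+1}\qquad\text{and}\qquad\frac{\frac12-\frac1{2k}}{\frac1{2k}}=k-1,\tag{3}$$
respectively. This holds for both monotone and general monomials. An approximation algorithm with a strictly smaller factor distinguishes satisfiable formulas from far ones: we run it on $S$ and evaluate its output.

**Proof of Theorem 1:** Choose a constant $k\ge2$ with $3/(k+1)<\epsilon$. The reduction runs in polynomial time, and the result follows from (3) and Theorem 6. □

**Proof of Theorem 2 and Corollary 3:** By repeating all clauses we may assume $m\ge9$. Take $k=m$. The reduction runs in time $m^{O(\log m)}$, and $\log n\le C\log^2m$ for an absolute constant $C$. For $c=1/(2\sqrt C)$ we get $2^{c\sqrt{\log n}}\le\sqrt k$. Since $k\ge9$, we have $2-1/\sqrt k<2-3/(k+1)$ and $\sqrt k<k-1$. By (3), either approximation algorithm would solve the problem of Theorem 6 in deterministic time $m^{O(\log m)}$. □

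This completes the proofs of the main results. Two further statements of [9] also follow from the construction. The first concerns richer hypotheses.

**Corollary 13** *If $\phi$ is far, every Boolean function of $\ell$ monomials has agreement rate at most $\frac12+\frac{\ell}{2k}$ with the set $S$ of Theorem 10.*

**Proof:** Such a function separates a seed only if one of its $\ell$ monomials does. Apply Claim 12 and the union bound. □

Taking $k$ to be a large multiple of $\ell$ shows that the factor $2-\epsilon$ remains NP-hard when the algorithm may output any function of a constant number of monomials. This includes thresholds of monomials with constant total integer weight $w$, for which [9] gives the factor $1+1/w-\epsilon$. The improved factor also follows from [12].

The second statement is that Theorem 1 holds even when each example has only $\mathrm{poly}(1/\epsilon)$ zeros.

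**Remark 14** The only large sets in Lemma 9 are the copies of $X$, and they can be avoided. Let $K=1/\delta$. Repeat each clause, pair and singleton $(K+1)m$ times. Replace the copies of $X$ by $K$ copies of $C\cup C'$ for each of the $m^2$ ordered pairs of clauses.

Now $M=4(K+1)m^2$ and $|\mathcal P|=(7K+6)m^2\le2M$. The true literals of a satisfying assignment meet $(4K+3)m^2$ members of $\mathcal P$, so property 1 holds with $\gamma=1-1/(4K+4)$. A literal lies in at most $2(K+1)m^2$ members of each list, which is property 3.

For property 2, keep the notation of that proof, and let $g$ count the clauses that meet $I$ and are satisfied by the assignment. Then $e\le g+d$ and $g\le(1-\delta)m$. For at least $g(2m-g)\ge(1+\delta)mg$ ordered pairs, $C\cup C'$ meets $I$. Therefore
$$h_{\mathcal P}(I)\ge(K+1)m(p+d+g)\ge(K+1)m(p+e)=h_{\mathcal N}(I).$$
All sets now have size at most 6, so every example in Theorem 10 has at most $(a+1)6^r+1=\mathrm{poly}(k)$ zeros.

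## 4 Discussion and Further Work

Feldman [9] observed that Theorem 1 with a bounded number of zeros per example implies the PCP theorem with imperfect completeness. Any proof of that version must therefore contain a PCP theorem. The argument above shows that counting and a second-moment bound supply everything else.

Our soundness analysis uses the fact that a single zero can force a monotone monomial to reject. It does not recover the hardness results for halfspace hypotheses in [11, 12], and we do not know whether those have a similarly short proof.

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. In *Proceedings of MFCS*, 1998.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

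[3] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[4] S. Ben-David, N. Eiron, and P. M. Long. On the difficulty of approximately maximizing agreements. *Journal of Computer and System Sciences*, 66(3):496–514, 2003.

[5] N. Bshouty and L. Burroughs. Maximizing agreements and coagnostic learning. In *Proceedings of ALT*, pages 83–97, 2002.

[6] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5(1):96–106, 1989.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[9] V. Feldman. Optimal hardness results for maximizing agreements with monomials. ECCC Report TR06-032, 2006.

[10] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2):606–645, 2009.

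[11] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6):1558–1590, 2012. arXiv:1012.0729.

[12] S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. arXiv:1911.06358, 2019.

[13] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *Proceedings of FOCS*, 2008.

[14] R. Nock and F. Nielsen. Self-improved gaps almost everywhere for the agnostic approximation of monomials. *Theoretical Computer Science*, 377:139–150, 2007.

[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
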